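# Membership degree weighting functions that make every swap-local minimum of fuzzy C means nearly optimal: Construction and dimension-free analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy C Means (FCM) can be run with a large axiomatic class of membership degree weighting functions, but little is known about what this choice can guarantee. We study its effect on the *p-local minima*: the families of prototypes that cannot be improved by relocating at most $p$ of their members. For every $\varepsilon>0$ we construct weighting functions, depending on $\varepsilon$, and a number $p=\exp(\mathrm{poly}(1/\varepsilon))$ such that every $p$-local minimum of the resulting objective is within a factor $1+\varepsilon$ of its global minimum. Nothing is assumed about the data, the number of clusters or the dimension. The simplest such function is a convex combination of $u$ and $u^m$ with $m$ close to 1, and such functions are uniformly dense in the axiomatic class. The conventional functions lack this property: for every $m>1$ and every $p$, the worst-case ratio for $u^m$ is at least $7/6$. Our $p$ is too large for practical use, and the guarantee does not cover arbitrary fixed points of alternating optimization.

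**Keywords:** Fuzzy clustering; Generalized weighting function; Local minima; Local search; Random partitions

## 1. Introduction

Center-based clustering represents a data set by $c$ prototypes. Fuzzy C Means (FCM) [3] gives each point a membership $u$ in each cluster and weights the corresponding squared distance by $u^m$. Klawonn and Höppner [17] proposed other weights, under which remote prototypes receive no membership. Saha and Das [18] placed these proposals in one axiomatic class, the Consistent Membership-degree Weighting Functions (CMWFs). They analyzed the convergence of alternating optimization (AO) in this class and asked how the weighting function should be chosen.

A convergence theorem does not say whether the limit is a good clustering, and fixed points of AO can be arbitrarily poor [4]. It has long been suggested, mainly through examples, that fuzzification reduces the number of unwanted local minima [14,16]. We ask whether a suitable weighting function can remove the bad ones on *every* data set.

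For crisp clustering, such questions are studied through swaps, which relocate a bounded number of prototypes [1]. For $k$-means, swap-local minima are within a factor $9+\varepsilon$ of optimal, and this is tight for swaps within a prescribed candidate set [15]. The factor falls to $1+\varepsilon$ in fixed dimension, with a swap size that grows with the dimension [9,11]. In unrestricted dimension $k$-means is APX-hard [2], and the best published ratio that we know is $11/3+\varepsilon$ [6]. A potential involving the two nearest prototypes lowers the local search ratio for $k$-median from 3 to 2.836 [8]. For FCM, the approximation schemes in [4] take time exponential in $c$. Brauer [5] studied the complexity of single swaps and noted that no quality guarantee was known for them.

Two difficulties stand in the way of a $1+\varepsilon$ guarantee for fuzzy objectives.

1. The proofs in [9,11] cut the prototypes into small groups that interact weakly. Such partitions need not exist in high dimension.
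2. A point may depend on an unbounded number of prototypes, whose effect a bounded swap need not be able to reproduce.

We show that both can be overcome by shaping the weighting function near zero. The contributions of the article are the following.

1. For every $\varepsilon>0$ we give explicit CMWFs and a swap size $p$ for which all $p$-local minima are $(1+\varepsilon)$-optimal (Theorem 2). The functions and $p$ depend on $\varepsilon$, but not on the data, the number of clusters or the dimension. We know of no earlier guarantee of this kind for a crisp or fuzzy $c$-means objective.
2. Every CMWF can be approximated uniformly by such functions, with $p$ depending also on the approximation (Theorem 3).
3. For every conventional function $u^m$ and every $p$, the worst-case ratio is at least $7/6$ (Theorem 4). A generalization such as that of [18] is therefore needed to approach the ratio 1.

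Section 2 introduces the weighting functions and the algorithm. Section 3 analyzes their local minima, Section 4 treats the conventional FCM, and Section 5 concludes.

## 2. Clustering with tempered weighting functions

### 2.1. Motivation for the construction

Write $\kappa(u)=g(u)/u$ for a weighting function $g$. A point that divides its membership equally among $N$ prototypes at distance $r$ pays $\kappa(1/N)r^2$. We want three things of $\kappa(1/N)$ as $N$ grows.

1. It should fall like a power of $N$ over a long range. A point that relies on a few nearby prototypes then sees only polynomially many others as the radius grows, as it would in low dimension.
2. It should fall slowly. A small fraction of a large group of prototypes is then almost as useful as the whole group.
3. It should have a positive limit. A bounded number of prototypes can then imitate an arbitrarily large group.

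The crisp function $u$ fails the first requirement, and $u^m$ fails the third.

### 2.2. Tempered membership-degree weighting functions

Following [18], a CMWF is a continuous, strictly increasing, strictly convex function $g:[0,1]\to[0,1]$, differentiable on $(0,1)$, with $g(0)=0$ and $g(1)=1$.

**Definition 1.** Let $E\ge2$, $u_0\in(0,1]$ and $\eta,\gamma\in(0,1)$. A CMWF $g$ is *$(E,u_0,\eta,\gamma)$-tempered* if

1. $ug'(u)\le Eg(u)$ on $(0,1)$;
2. $g(u)=a(\gamma u+u^{1+\eta})$ on $[0,u_0]$, for some $a>0$.

Such a function is continuously differentiable on $[0,1]$. We put $\kappa(0)=g'(0)>0$.

### 2.3. Generic examples

**Example 1.** The function $g(u)=(\gamma u+u^{1+\eta})/(1+\gamma)$ is $(2,1,\eta,\gamma)$-tempered.

**Example 2.** Let $g_0$ be a CMWF with $g_0'(1)<\infty$, such as $u^2$, and let $0<u_0<1$. Put $\hat g(u)=a(\gamma u+u^{1+\eta})$ on $[0,u_0]$, with $a$ chosen so that $\hat g'(u_0)=g_0'(u_0)$. Continue it by $\hat g'=g_0'$ on $[u_0,1]$. Since $\hat g(u_0)\ge u_0g_0'(u_0)/2$, the function $\hat g/\hat g(1)$ is tempered with
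$$E=\frac{2g_0'(1)}{u_0g_0'(u_0)},$$
which does not depend on $\eta$ or $\gamma$. Moreover, $|\hat g-g_0|\le u_0g_0'(u_0)$ everywhere.

### 2.4. Relationship with the existing weighting functions

The idea of adding a linear term is due to Klawonn and Höppner [17], who combined $u$ with $u^2$. Tempered functions retain their main feature: a membership vanishes when the squared distance exceeds $g'(1)/g'(0)$ times the smallest squared distance. The additional ingredient here is the small exponent $\eta$, together with a much smaller $\gamma$.

### 2.5. Problem formulation and algorithm

Let $\mathcal X$ be a family of $n\ge c$ points in $\mathbb R^d$. All families of points or prototypes may contain repetitions, and unions count multiplicities. For a family $Z=(z_j)$ put
$$\Phi(x;Z)=\min_{u_j\ge0,\ \sum_j u_j=1}\ \sum_j g(u_j)\|x-z_j\|^2,\qquad F(Z)=\sum_{x\in\mathcal X}\Phi(x;Z).$$
This is the objective of [18] with the memberships optimized. We allow empty clusters, which does not change the infimum. Adding a prototype never increases $\Phi$. If $F_{\rm km}$ denotes the $k$-means cost, then
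$$g'(0)F_{\rm km}(Z)\le F(Z)\le F_{\rm km}(Z).\tag{1}$$

**Definition 2.** Let $\mathcal C\subseteq\mathbb R^d$ be a set of permitted locations, for example $\mathbb R^d$ or the data set. A family $S\in\mathcal C^c$ is a *$p$-local minimum* if $F$ cannot be decreased by moving at most $p$ of its members within $\mathcal C$.

Algorithm 1 searches for an approximate $p$-local minimum. Here $1/\varepsilon$ is an integer.

**Algorithm 1: Clustering by swaps.**

1. Let $\mathcal C$ consist of all averages of $1/\varepsilon$ data points, repetitions allowed.
2. Choose $c$ initial prototypes $S$ by farthest-first traversal [12].
3. While moving at most $p$ prototypes within $\mathcal C$ gives a value below $(1-\varepsilon/c)F(S)$, make such a move.
4. Return $S$ and its optimal memberships.

## 3. Analysis of the local minima

Given two solutions $S$ and $O$, we construct swaps of $S$ whose changes in $F$ add up to at most about $F(O)-F(S)$. This is the standard plan for analyzing local search [1,15]. The use of isolated pairs to thin $O$ is adapted from [9], and the balancing of groups follows the idea of [11]. The random partition is a variable-radius form of that in [7], with the telescoping estimate of [10]. All the versions we need are proved below.

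### 3.1. Parameters and elementary properties

Fix $E$ and $u_0$. Constants in $O(\cdot)$ depend only on them. Let $\varepsilon$ be sufficiently small, with $1/\varepsilon$ an integer, and set
$$
\begin{gathered}
\eta=\varepsilon^2,\qquad h=2/\varepsilon,\qquad \tau=\varepsilon^{E+1},\qquad \sigma=\varepsilon\tau^2,\qquad t=\sigma\varepsilon^5,\\
G=\lceil\eta^{-1}\log_2(\varepsilon^{-3}t^{-2})\rceil,\qquad \Lambda=\lceil G\varepsilon^{-5}t^{-4}\rceil,\qquad I=4\Lambda,\\
\gamma=2^{-3\eta\Lambda},\qquad p=2^{7I}.
\end{gathered}\tag{2}
$$
The numbers $G,\Lambda,I$ are bounded by a power of $1/\varepsilon$, whereas $2^{h/2}$ and $2^G$ eventually exceed every such power. In particular, we may assume
$$2^{-h}\le\varepsilon/(I+1),\qquad h<G,\qquad 9/\eta\le\Lambda,\qquad 2^{G-\Lambda}\le u_0.$$

Throughout this section $g$ is $(E,u_0,\eta,\gamma)$-tempered. The function $\kappa$ is nondecreasing and at most 1. For $s\ge1$ and $su\le1$ we have $g(su)\le s^Eg(u)$, so $\kappa(u_0)\ge u_0^E$. It follows that, for $s\ge1$,
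$$\kappa(su)\le s^\eta\kappa(u)\quad(su\le u_0),\qquad \kappa(su)\le u_0^{-E}s^\eta\kappa(u)\quad(su\le1).\tag{3}$$
Write $\kappa_i=\kappa(2^{-i})$. For $i\ge\Lambda-G$ this equals $a(\gamma+2^{-\eta i})$. Hence
$$\frac{\kappa_i}{\kappa_j}\ge2^{\eta(j-i)-1}\quad(\Lambda-G\le i\le j\le3\Lambda),\qquad \kappa_I\le(1+\varepsilon)\kappa(0),\qquad \kappa_\Lambda\le2^\Lambda\kappa(0).\tag{4}$$

The *mass* of a set of prototypes is the sum of their memberships. Balls are closed.

**Lemma 1.** *Let $u$ be the membership vector attaining $\Phi=\Phi(x;Z)$, and let $d_j=\|x-z_j\|^2$.*

*(a) There is $\lambda\in[\Phi,E\Phi]$ such that $\kappa(u_j)d_j\le\lambda$ whenever $u_j>0$, and $\kappa(u_j)d_j\ge\lambda/(1+\eta)$ whenever $0<u_j\le u_0$.*

*(b) If $Z'\subseteq Z$ has mass $v>0$, then $\Phi(x;Z')\le v^{-E}\Phi$. Thus deleting mass $U\le1/2$ increases the cost by $O(U\Phi)$.*

*(c) The function $\sqrt{\Phi(\cdot\,;Z)}$ is 1-Lipschitz.*

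**Proof.** The optimality conditions give $\lambda$ with $g'(u_j)d_j=\lambda$ whenever $u_j>0$. Hence $\lambda=\sum_ju_jg'(u_j)d_j$. Part (a) follows from $\kappa\le g'\le E\kappa$, and from $g'\le(1+\eta)\kappa$ on $[0,u_0]$. For (b), use the memberships $u_j/v$ on $Z'$. Part (c) follows from Minkowski's inequality, since $\sum_jg(u_j)\le1$. □

**Lemma 2.** *In the same notation, let $0\le i_0\le I$ be an integer.*

*(a) If the entries $u_j\le2^{-i_0}$ have total mass at least $\varepsilon$, then for some $i\in[i_0,I]$ at least $2^{i-h}$ prototypes satisfy $\kappa_id_j\le(1+\varepsilon)\lambda$.*

*(b) There are an integer $N\ge1$ and a ball about $x$ of radius $r$, containing at least $N$ prototypes, such that $\kappa(1/N)r^2=O(\Phi)$.*

**Proof.** Divide the positive entries in (a) into the classes $(2^{-i-1},2^{-i}]$, $i_0\le i<I$, and a last class $(0,2^{-I}]$ with index $I$. Some class $i$ has mass at least $2^{-h}$, so it has at least $2^{i-h}$ members. Each satisfies $\kappa_i\le(1+\varepsilon)\kappa(u_j)$: use $\kappa(2u)\le2^\eta\kappa(u)$ for $i<I$ when $2^{-i}\le u_0$, and (4) for $i=I$. Lemma 1(a) then gives the conclusion whenever $2^{-i}\le u_0$.

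For the finitely many classes with $2^{-i}>u_0$, the same argument gives only $\kappa_id_j=O(\lambda)$, by (3). We therefore assert and use (a) only for $2^{-i_0}\le u_0$. The weaker bound, valid for every class, suffices for (b): take $i_0=0$ and $N=\max(1,2^{i-h})$, and apply (3). □

### 3.2. Reduction to a surplus of prototypes

Let $S$ and $O$ be families with $|O|\le|S|=c$ and $c>p$. A *swap* $T=(A,B)$ deletes $A\subseteq S$ and inserts a family $B$ located at points of $S\cup O$, with $|B|\le|A|\le p$. Write
$$S_T=S-A+B,\qquad \Delta_T(x)=\Phi(x;S_T)-\Phi(x;S).$$
For a fixed $x$, abbreviate $\Phi_S=\Phi(x;S)$, $\Phi_O=\Phi(x;O)$ and $M=\Phi_S+\Phi_O$.

**Definition 3.** For $s\in S$ and $o\in O$, let $R=(S-s)\cup(O-o)$ and $D=\sqrt{\Phi(s;R)}$. The pair $(s,o)$ is *isolated* if $\|s-o\|<\tau D$. A prototype is *free* if it belongs to no isolated pair.

Every member of $R$ is at distance at least $D$ from $s$. It follows that isolated pairs are disjoint. Deleting a free member of $O$ leaves all isolated pairs isolated.

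**Lemma 3.** *Let $O_1$ be obtained from $O$ by replacing $o$ with $s$ in every isolated pair. Then $\Phi(x;O_1)=O(M)$. The swaps $(\{s\},\{o\})$ of the isolated pairs satisfy*
$$\sum_T\Delta_T(x)\le\Phi_O-\Phi(x;O_1)+O(\varepsilon M).$$

**Proof.** Call $x$ *private* to an isolated pair if $\|x-s\|\le\varepsilon^ED$. It is private to at most one pair. For every other isolated pair, $\|s-o\|\le\varepsilon\|x-s\|$. Keeping the memberships fixed shows that the swaps of these other pairs contribute at most $3\varepsilon\Phi_S$ in total. If $x$ is private to no pair, the same argument gives $\Phi(x;O_1)\le(1+O(\varepsilon))\Phi_O$, and we are done.

Suppose $x$ is private to $(s,o)$. Let $(Z,y)$ be $(S,s)$ or $(O,o)$, and let $v$ be the optimal mass of $Z-y$. If $v>0$, Lemma 1 gives
$$D^2/4\le\Phi(x;R)\le\Phi(x;Z-y)\le v^{-E}\|x-y\|^2\le4v^{-E}\varepsilon^{2E}D^2.$$
Thus $v\le\varepsilon$, and $\|x-y\|^2\le(1+O(\varepsilon))\Phi(x;Z)$. The swap of this pair therefore contributes at most $(1+O(\varepsilon))\Phi_O-\Phi_S$. Also $\Phi(x;O_1)\le\|x-s\|^2\le(1+O(\varepsilon))\Phi_S$. These bounds give the claim. □

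**Lemma 4.** *Suppose $S$ has $\bar c>p$ free members and $O$ has at least $0.9\bar c$. Then some free $o\in O$ satisfies*
$$F(O-o)-F(O)=O\!\left(\frac{F(S)+F(O)}{\tau^2\bar c}\right).$$

**Proof.** Let $L=C_1\tau^{-2}$, where $C_1$ is a sufficiently large constant depending on $E$ and $u_0$. Call a free $o$ *cheap* if $\Phi(o;O-o)\le L\Phi(o;S)$, and *expensive* otherwise.

For a fixed $x$, deleting the cheap prototypes individually causes a total loss of $O(LM)$. Indeed, those with membership at most $1/2$ contribute $O(\Phi_O)$ by Lemma 1(b). At most one has larger membership. It satisfies $\|x-o\|^2\le2^E\Phi_O$, so Lemma 1(c) gives $\Phi(x;O-o)=O(LM)$. It remains to show that at least $\bar c/3$ prototypes are cheap.

Let $o$ be expensive and put $\Theta=\Phi(o;O-o)>0$. We claim that some ball about $o$ of radius $r$ contains at least $N\ge2$ members of $S$, with
$$\kappa(1/N)r^2=O(\Theta/C_1).\tag{5}$$
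Apply Lemma 2(b) to $\Phi(o;S)<\Theta/L$. If it gives $N\ge2$, we are done. Otherwise the nearest $s\in S$ satisfies $\|s-o\|^2=O(\Theta/L)$. Since $(s,o)$ is not isolated, Lemma 1(c) gives $\Phi(o;R)=O(\Theta/C_1)$. By Lemma 1(b), one of $\Phi(o;S-s)$ and $\Theta$ is at most $2^E\Phi(o;R)$. For large $C_1$ it must be the former. Apply Lemma 2(b) to $S-s$. The resulting ball also contains $s$, which proves the claim.

The concentric ball of radius $3r$ contains fewer than $N/100$ members of $O-o$. Otherwise, dividing the membership of $o$ equally among them would give $\Theta=O(\Theta/C_1)$, by (3) and (5). This larger ball thus contains at most $1+N/100\le0.51N$ members of $O$.

If one of the $N$ members of $S$ belongs to an isolated pair, that pair has $D\le2r$. Its partner then lies in the larger ball and differs from $o$. Hence the ball of radius $r$ contains at least $0.99N$ free members of $S$.

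Select disjoint balls greedily, by decreasing radius. Their triples cover all expensive prototypes, whose number is therefore at most $(0.51/0.99)\bar c<0.52\bar c$. At least $0.38\bar c$ prototypes are cheap. □

### 3.3. A random family of swaps

In this subsection and the next, assume that
$$S=K\cup S',\qquad O=K\cup O',\qquad |S'|=\bar c>p,\qquad |O'|\le(1-\sigma)\bar c.\tag{6}$$
The common prototypes $K$ will never be deleted. Put $W=S'\cup O'$ and $V=K\cup W$. For now, assume that the members of $V$ are distinct points.

Let $r_i(y)$ be the distance from $y$ to the $2^i$-th nearest member of $V$. For $\Lambda\le k\le3\Lambda$ define
$$\psi_k(y)=\min_{k\le i\le I}\kappa_i\,r_i(y)^2,\qquad \rho_k(y)=\sqrt{\psi_k(y)/\kappa_k}.$$
The function $\rho_k$ is 1-Lipschitz, and $0<\rho_k\le r_k$. The function $\psi_k$ is nondecreasing in $k$.

Make the following choices independently.

1. Choose $k$ uniformly from $\{\Lambda,\dots,2\Lambda-1\}$. Write $\psi=\psi_k$ and $\rho=\rho_k$.
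2. Choose $\beta$ uniformly from $[1/2,1]$, and order $W$ uniformly at random.
3. For $y\in W$ and $\Lambda\le i\le I$, *mark* $(y,i)$ with probability $2^{h/2-i}$. The *reserve* of a mark consists of $2^{i-h}$ copies of $y$.
4. Give each $z\in W$ one of four colors, uniformly at random.

Assign each $y\in W$ to the first $z\in W$ with $\|y-z\|\le\beta\varepsilon\rho(z)$. The points assigned to $z$, if any, form a *cell* with center $z$ and with the color of $z$. Every cell has fewer than $2^k$ members.

For any point $z$, let $i(z)$ attain $\psi(z)$, and let $V(z)$ consist of its $2^{i(z)}$ nearest members of $V$. Ties are broken by a fixed rule. We use three terms.

- A family *backs* $z$ if it has at least $2^{i(z)-h}$ members within distance $r_{i(z)}(z)$ of $z$.
- The point $z$ is *supplied* if half or more of $V(z)$ lies in $K$, or if $(y,i(z))$ is marked for some $y\in V(z)$. In either case, $K$ or a reserve backs $z$.
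- A point $y\in W$ is *good* if its cell has a supplied center and contains every member of $W$ within distance $t\rho(y)$ of $y$.

Given $k$ and the cells, a fixed point fails to be supplied with probability at most $\exp(-2^{h/2-1})$.

**Lemma 5.** *Each $y\in W$ is good with probability $1-O(\sigma\varepsilon^2)$.*

**Proof.** Fix $k$. Let $Y$ be the set of members of $W$ within distance $t\rho(y)$ of $y$, and let $\nu(r)$ count the members of $W$ within distance $r$ of $y$. For $z\in W$ put
$$a_z=\min_{y'\in Y}\frac{\|y'-z\|}{\varepsilon\rho(z)}.$$
If $a_z\le1$, the Lipschitz property gives $\|z-y\|\le2\varepsilon\rho(y)$ and $\rho(z)\ge\rho(y)/2$. Consequently, $Y$ is split only if the first $z$ with $a_z\le\beta$ satisfies $\beta<a_z+4t/\varepsilon$.

Sort the points by increasing $a_z$. The $j$-th point is responsible for such a split with probability at most $8t/(\varepsilon j)$. This probability is zero if $a_z\le1/4$, which holds whenever $\|z-y\|\le\varepsilon\rho(y)/8$. Hence $Y$ is split with probability at most
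$$\frac{8t}{\varepsilon}\,\ln\frac{\nu(2\varepsilon\rho_k(y))}{\nu(\varepsilon\rho_k(y)/8)}.$$

Put $j_0=9/\eta$ and $b_k=\ln\nu(\varepsilon\rho_k(y)/8)\in[0,k]$. By (4), $\rho_{k+j_0}\ge16\rho_k$, so the logarithm is at most $b_{k+j_0}-b_k$. Its average over $k$ telescopes to at most $3j_0$. The splitting probability is therefore $O(t/(\varepsilon\eta))=O(\sigma\varepsilon^2)$. The probability of an unsupplied center is smaller still. □

**Definition 4.** A family of swaps is *admissible* if the cells can be distributed among its members so that:

1. the cells of each swap have the same color;
2. each swap deletes exactly the good members of $S'$ in its cells;
3. each swap inserts the members of $O'$ in its cells and some reserves, and $S_T$ backs every supplied center of its cells;
4. every reserve is inserted by at least one swap.

The deleted sets of an admissible family are disjoint.

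**Lemma 6.** *An admissible family exists with probability at least $1/2$.*

**Proof.** For each cell whose center is supplied through a mark, select one such mark. For each color and each mark, divide the corresponding cells into as few batches of at most $2^{2I}$ cells as possible. Use one empty batch if there are no such cells. A *unit* is either a batch together with one instance of its reserve, or a single remaining cell. A unit deletes and inserts at most $Q=2^{3I}$ prototypes.

We claim that, with probability $1-O(\varepsilon)$, the units of each color delete at least as many prototypes as they insert.

First ignore the reserves. By (6), Lemma 5 and Markov's inequality, deletions exceed insertions by at least $\sigma\bar c/2$ with probability $1-O(\varepsilon^2)$. Condition on everything except the colors. The excess in one color then has mean at least $\sigma\bar c/8$ and variance at most $2^{2\Lambda+1}\bar c$. Since $\bar c>p$, Chebyshev's inequality shows that all four excesses are at least $\sigma\bar c/16$ with probability $1-O(\varepsilon)$.

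The total size $Y_0$ of the reserves has expectation at most $2\bar cI2^{-h/2}$. The units of one color insert at most $Y_0+2\bar c\,2^{-I}$ reserve prototypes. This is below $\sigma\bar c/16$ with probability $1-O(\varepsilon)$, which proves the claim.

For each color, the excesses of the units are integers in $[-Q,Q]$ with nonnegative sum. Add dummy terms $-1$ to make the sum zero. A zero-sum list of this kind can be ordered so that its partial sums stay in $[-Q,Q]$. By the pigeonhole principle it contains a nonempty zero-sum sublist of at most $2Q+1$ terms. Remove that sublist and repeat. After the dummy terms are discarded, each sublist defines a swap with $|B|\le|A|\le Q(2Q+1)\le p$. □

### 3.4. Effect of the swaps on one data point

**Lemma 7.** *Suppose $Z$ backs $z$, and $\|y-z\|\le\varepsilon\rho(z)$. Then any point $x$ can place any mass $v\in[0,1]$ on $Z$, avoiding any prescribed set of at most $2^{k-G}$ members, at cost at most*
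$$(1+O(\varepsilon))\,v\,\kappa_k\big(\rho(y)+\|x-y\|\big)^2.$$

**Proof.** Let $i=i(z)$. Since $G>h$, at least $2^{i-h-1}$ of the backing prototypes are available. Dividing $v$ equally among them costs at most
$$v\kappa_{i-h-1}\big(r_i(z)+\|x-z\|\big)^2\le2^{\eta(h+1)}\,v\,\kappa_k\big(\rho(z)+\|x-z\|\big)^2.$$
Here we used (3), $\kappa_ir_i(z)^2=\kappa_k\rho(z)^2$ and $\kappa_i\le\kappa_k$. Finally, $2^{\eta(h+1)}=1+O(\varepsilon)$, $\rho(z)\le(1+2\varepsilon)\rho(y)$ and $\|y-z\|\le2\varepsilon\rho(y)$. □

**Lemma 8.** *For each $x$ there is a random variable $e_x\ge0$ with $\mathbb Ee_x=O(\varepsilon M)$ such that every admissible family satisfies*
$$\sum_T\Delta_T(x)\le\Phi_O-\Phi_S+e_x.$$

**Proof.** Let $u$ and $w$ be the optimal memberships for $S$ and $O$, with multipliers $\lambda_S$ and $\lambda_O$. Call an entry, and its prototype, *heavy* if the entry is at least $2^{G-k}$. Call it *light* if it is at most $2^{-G-k}$, and *middle* otherwise. Each of the two vectors has at most $2^{k-G}$ heavy entries, and all other entries are at most $u_0$.

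Lemma 2(a) with $i_0=k+G$, together with (3), gives
$$\psi(x)\le(1+O(\varepsilon))\lambda_Z\quad\text{if the light mass of }Z\in\{S,O\}\text{ is at least }\varepsilon.\tag{7}$$
For a heavy $y\in Z$, Lemma 1(a) and (4) give
$$\kappa_k\|x-y\|^2\le2E\varepsilon^3t^2\Phi_Z.\tag{8}$$
This has two consequences. First,
$$\kappa_k\big(\rho(y)+\|x-y\|\big)^2\le(1+\varepsilon)\psi(x)+O(\varepsilon\Phi_Z).\tag{9}$$
Second, if $\psi(x)\ge\varepsilon\Phi_Z$, all heavy members of $Z$ lie within $t\rho(x)/4$ of $x$. Two points that close to $x$ are within $t\rho(y)$ of each other, where $y$ is either of them.

*Exceptional events.* Let $\Omega_1$ be the event that $u$ or $w$ has middle mass above $\varepsilon$. Each entry is middle for at most $2G$ values of $k$. Hence
$$\Pr(\Omega_1)\le\frac{4G}{\varepsilon\Lambda}\le4\varepsilon^4t^4.$$

Let $\ell$ be the light mass of $u$. Let $\Omega_2$ be the event that $\ell\ge\varepsilon$ and the cells of some color carry more than half of it. Each cell carries light mass at most $2^{-G}$, so Hoeffding's inequality gives
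$$\Pr(\Omega_2)\le4\exp(-\varepsilon2^G/8).$$

If $O'$ is nonempty, fix $o^*\in O'$ with the largest $w$-entry. Let $\Omega_3$ be the event that $x$ is not supplied or $o^*$ is not good. Then $\Pr(\Omega_3)=O(\varepsilon)$.

In Steps 1–4, assume that neither $\Omega_1$ nor $\Omega_2$ occurs.

*Step 1: families that serve $x$.* Say that a family $Z$ *serves* $x$ if both of the following hold:

- (i) $Z$ backs $x$, or backs the center of a cell containing a heavy prototype;
- (ii) $\psi(x)<\varepsilon M$, or $Z$ contains all heavy members of $O$.

We claim that then
$$\Phi(x;Z)\le\Phi_O+O(\varepsilon M).\tag{10}$$
By Lemma 7 and (9), mass can be placed on $Z$ at a price of $(1+O(\varepsilon))\psi(x)+O(\varepsilon M)$ per unit. If $\psi(x)<\varepsilon M$, place all the mass in this way.

Otherwise keep the heavy entries of $w$. If the light mass of $w$ is below $\varepsilon$, these entries have mass at least $1-2\varepsilon$, and Lemma 1(b) gives (10). If it is at least $\varepsilon$, then (7) lets us place the remaining mass on other prototypes at a price of $\lambda_O+O(\varepsilon M)$ per unit. In $O$ that mass cost at least $\lambda_O/(1+\eta)$ per unit, by Lemma 1(a). This proves (10).

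*Step 2: swaps that delete a heavy prototype.* Call these swaps *principal*. Let $T$ delete a heavy $s$. Since $s$ is good, $S_T$ satisfies (i). If $\psi(x)\ge\varepsilon M$, every heavy member of $O$ lies within $t\rho(s)$ of $s$. It therefore belongs to $K$ or to the cell of $s$. Thus $S_T$ serves $x$.

If $\psi(x)\ge\varepsilon\Phi_S$, all heavy members of $S'$ lie in the cell of $s$, so there is only one principal swap. If $\psi(x)<\varepsilon\Phi_S$, Lemma 7 and (9) give $\Phi(x;S_T)=O(\varepsilon\Phi_S)$ for every principal $T$. In that case they all have $\Delta_T(x)\le0$. In both cases, if principal swaps exist, their total contribution is at most $\Phi_O-\Phi_S+O(\varepsilon M)$.

*Step 3: the other swaps.* We show that
$$\sum_{T\text{ not principal}}\max(\Delta_T(x),0)=O(\varepsilon\Phi_S).\tag{11}$$
If $\ell<\varepsilon$, these swaps delete total mass at most $2\varepsilon$, and Lemma 1(b) applies.

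Suppose $\ell\ge\varepsilon$. Let $T$ delete light mass $v$ and middle mass $v'$. Its cells have one color, so $v\le\ell/2$. Multiply the surviving light entries by $\xi=\ell/(\ell-v)\le2$. By (3) and Lemma 1(a), this adds at most
$$(\xi^{1+\eta}-1)(\ell-v)\lambda_S\le(1+\eta)2^\eta v\lambda_S$$
to the cost. The deleted light entries had cost at least $v\lambda_S/(1+\eta)$. The net increase is therefore $O(\eta v\Phi_S)$. Discarding the deleted middle entries and renormalizing multiplies the cost by at most $1+O(v')$. Since $\sum_Tv\le1$ and $\sum_Tv'\le\varepsilon$, we obtain (11).

*Step 4: the bound outside $\Omega_1\cup\Omega_2$.* If a principal swap exists, Steps 2 and 3 allow $e_x=O(\varepsilon M)$. Suppose none exists. On $\Omega_3$, (11) allows $e_x=O(M)$.

Outside $\Omega_3$, we claim that $S$ or some $S_T$ serves $x$. If $\psi(x)\ge\varepsilon M$ and $o^*$ is heavy, use the swap containing the cell of $o^*$, as in Step 2. Otherwise every family containing $K$ satisfies (ii). As $x$ is supplied, it is backed by $K$ or by a reserve that some swap inserts. This proves the claim.

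If $S_T$ serves $x$, use (10) for that swap and (11) for the others. If $S$ serves $x$, then $\Phi_O-\Phi_S+O(\varepsilon M)\ge0$, and (11) suffices. Thus $e_x=O(\varepsilon M)$ is allowed.

*Step 5: a bound that always holds.* Suppose $T$ deletes $s$ with $\kappa_k\|x-s\|^2\le HM$, where $H\ge2^{\eta G}$. We claim that
$$\Phi(x;S_T)=O(HM/t^2).\tag{12}$$
Lemma 7 gives $\Phi(x;S_T)=O(\psi(s)+HM)$. If $w$ has light mass at least $1/2$, then (7) and the Lipschitz property give $\psi(s)=O(HM)$.

Otherwise the non-light members of $O$ have mass at least $1/2$. Each satisfies $\kappa_k\|x-o\|^2\le2^{\eta G}\lambda_O$, and hence $\kappa_k\|s-o\|^2=O(HM)$. If one is farther than $t\rho(s)$ from $s$, then $\psi(s)=O(HM/t^2)$. If none is, they all belong to $S_T$, and $\Phi(x;S_T)\le2^E\Phi_O$. This proves (12).

The swaps that delete $u$-mass at most $1/2$ contribute $O(\Phi_S)$ in total. At most one swap deletes more. Outside $\Omega_2$, it must delete a non-light prototype, so (12) applies with $H=E2^{\eta G}$. On $\Omega_2$, it deletes a prototype of positive membership, so (4) allows $H=E2^\Lambda$.

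We may therefore take $e_x=O(\varepsilon^{-3}t^{-4}M)$ on $\Omega_1\setminus\Omega_2$, and $e_x=O(2^\Lambda t^{-2}M)$ on $\Omega_2$. Multiplying each bound by the probability of its event gives $\mathbb Ee_x=O(\varepsilon M)$. □

### 3.5. Near-optimality of the local minima

**Theorem 1.** *Fix $E\ge2$ and $u_0\in(0,1]$. Let $\varepsilon$ be sufficiently small, with $1/\varepsilon$ an integer, and define $\eta,\gamma,p$ by (2). Let $g$ be $(E,u_0,\eta,\gamma)$-tempered. For every data set and any two families $S,O$ of $c$ prototypes, there are at most $c$ swaps, each deleting at most $p$ prototypes and using only locations in $S\cup O$, such that*
$$\sum_T\big(F(S_T)-F(S)\big)\le F(O)-F(S)+O(\varepsilon)\big(F(S)+F(O)\big).\tag{13}$$

**Proof.** If $c\le p$, one swap suffices.

Suppose next that (6) holds. By Lemmas 6 and 8 and Markov's inequality, some outcome has both an admissible family and $\sum_xe_x=O(\varepsilon)(F(S)+F(O))$. This family satisfies (13) and deletes disjoint subsets of $S'$. The assumption that the members of $V$ are distinct can be removed by perturbing them and passing to a limit. Indeed, $F$ is continuous and there are only finitely many such families of swaps on the labelled prototypes.

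In general, delete free members from $O$ one at a time. After $j$ deletions, let $\bar c_j$ be the number of free members of $S$. This number is nonincreasing in $j$, and $O$ has $\bar c_j-j$ free members. Stop when $\bar c_j\le p$ or $j\ge\sigma\bar c_j$. Until then, choose each deletion by Lemma 4.

If there are $J\ge1$ deletions, then $\bar c_j>\max(p,(J-1)/\sigma)$ for all $j<J$. Hence $\sum_{j<J}1/\bar c_j\le2\sigma$. The quantity $F(S)+F(O)$ therefore grows by a factor of at most $\exp(O(\sigma/\tau^2))=1+O(\varepsilon)$. It suffices to prove (13) for the reduced family $O$.

Form $O_1$ as in Lemma 3, and let $K$ consist of the members of $S$ in isolated pairs. Either one swap turns $S$ into $O_1$, or $S$ and $O_1$ satisfy (6). In both cases we obtain (13) with $O_1$ in place of $O$. Add the swaps of Lemma 3, and use $F(O_1)=O(F(S)+F(O))$. All deleted sets are disjoint, so there are at most $c$ nontrivial swaps. □

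**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold for every data set, every $c$ and every dimension.*

1. *For every $\mathcal C$, each $p$-local minimum $S$ satisfies $F(S)\le(1+O(\varepsilon))\inf_{\mathcal C^c}F$.*
2. *Algorithm 1 returns $S$ with $F(S)\le(1+O(\varepsilon))\min_{(\mathbb R^d)^c}F$, after $n^{O(p/\varepsilon)}$ evaluations of $F$.*

*Here $\log p$ and $\log(1/\gamma)$ are bounded by a power of $1/\varepsilon$. The constants depend only on $E$ and $u_0$.*

**Proof.** A swap with $|B|<|A|$ can be completed by adding prototypes, without increasing $F$. At a $p$-local minimum every term on the left of (13) is therefore nonnegative. This proves the first statement.

For the second, use the sampling argument of [13]. At a global minimum, each prototype with nonzero total weight is the mean of the data under the weights $g(u_{ij})$. Replacing it by the average of $1/\varepsilon$ independent samples drawn with those weights multiplies its weighted cost by $1+\varepsilon$ in expectation. Thus the candidate set contains a $(1+\varepsilon)$-optimal family $O$. At termination, the left side of (13) is at least $-\varepsilon F(S)$, which gives the ratio.

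Farthest-first traversal covers the data within twice the optimal radius [12]. By (1), its initial value is at most $4n/g'(0)$ times the optimum. There are consequently $O((c/\varepsilon)\log(4n/g'(0)))$ iterations, each examining $n^{O(p/\varepsilon)}$ moves. □

**Theorem 3.** *For every CMWF $g_0$ and all $\delta,\varepsilon>0$, there are a CMWF $g$ and an integer $p$ with the following properties. We have $\sup|g-g_0|<\delta$, and every $p$-local minimum for $g$, on every data set, is within a factor $1+\varepsilon$ of the optimum for $g$.*

**Proof.** Replacing $g_0(u)$ by $g_0(\theta u)/g_0(\theta)$, with $\theta<1$ close to 1, we may assume $g_0'(1)<\infty$. Use Example 2 with $u_0$ small. Its constant $E$ is independent of $\eta$ and $\gamma$, so these can then be chosen by Theorem 2 for the required accuracy. □

By (1), dividing the value of a $p$-local minimum by $1+O(\varepsilon)$ also gives a lower bound on the optimal $k$-means cost. If all its memberships are 0 or 1, it is itself nearly optimal for $k$-means. We do not obtain a better worst-case approximation ratio for $k$-means.

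## 4. Comparison with the classical FCM

**Theorem 4.** *Let $g(u)=u^m$ with $m>1$, let $p\ge1$, and permit all locations. The supremum of $F(S)/\min F$, over data sets of all dimensions, all $c$ and all $p$-local minima $S$, is at least*
$$\max\Big\{\frac76,\ \sup_{0<\theta<1}2(1-\theta)\theta^{m-1}\Big\}.$$
*The second expression tends to 2 as $m\to1$.*

**Proof.** Put $q=1/(m-1)$ and $\varphi(U)=U^{-1/q}$. Optimizing the memberships gives $\Phi(x;Z)=\varphi(\sum_j\|x-z_j\|^{-2q})$. For $b>0$, set
$$L=\varphi(b)-\varphi(1+b),\qquad \mu=-\varphi'(1+b).$$
Strict convexity gives $\mu<L$. Suppose also that
$$(2^q-1)b\mu<L.\tag{14}$$
Fix $0<f<L$ and a rational $\theta\in(0,1]$.

*The data.* Let $N\to\infty$ with $\theta N$ an integer, and define $R$ by $N(2R^2)^{-q}=b$. Take orthonormal vectors $e_i$ and $e_{il}$. For $1\le i\le N$, the $i$-th *cloud* consists of the points $Re_i+e_{il}$, $1\le l\le n_0$, each of weight $1/n_0$. Its *site* is $Re_i$.

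Add $(1-\theta)N$ *pairs*, each consisting of two points of weight 1 at squared distance $2f$. The site of a pair is its midpoint. Weights are realized, up to a common factor, by repeating points. Let $c=(2-\theta)N$, the number of sites.

We let $n_0$, and the distance from each pair to all other sites, grow sufficiently fast with $N$. Interactions between a pair and prototypes near other sites then have total effect $o(1)$. Moreover, uniformly in $Z$, cloud $i$ costs
$$(1+o(1/N))\varphi(U_i),\qquad U_i=\sum_{z\in Z}(1+\|Re_i-z\|^2)^{-q}.$$
To see this, fix $\delta>0$. By Bessel's inequality, all but $c/\delta^2$ points of the cloud have squared distance within a factor $1\pm\delta$ of $1+\|Re_i-z\|^2$, for every $z\in Z$. The remaining points cost at most $2\varphi(U_i)$.

*A local minimum.* Fix a small $\zeta>0$. Let $\mathcal B$ be the compact set of families with one prototype within $\zeta$ of each site, and let $S$ minimize $F$ on $\mathcal B$. We show that $S$ is a $p$-local minimum for large $N$.

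Otherwise, for infinitely many $N$, moving at most $p$ prototypes gives $S'\notin\mathcal B$ with $F(S')<F(S)$. Let $S^0\in\mathcal B$ be obtained by putting those prototypes exactly at their original sites. Then $F(S')<F(S^0)$.

Pass to a subsequence on which each moved prototype either stays at bounded distance from some site, to which it is *attached*, or has distance tending to infinity from all sites. We may assume that the pattern of attachments is constant. A site is *touched* if a prototype is moved from it or becomes attached to it. There are at most $2p$ touched sites.

The untouched pairs change by $o(1)$ in total. For untouched clouds put $\mu_i=-\varphi'(U_i(S^0))$. By convexity, their total change is at least
$$-\sum_i\mu_i\big(U_i(S')-U_i(S^0)\big)-o(1).$$
Let $\bar\mu$ be the average of these $\mu_i$, so that $\bar\mu=\mu+O(\zeta^2)+o(1)$. Constants in this proof may depend on $p,q,b$. The contribution of an old or new position $y$ to $\sum_i\mu_iU_i$ is:

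- $\bar\mu b+o(1)$, if $y$ is at bounded distance from a touched cloud site;
- $o(1)$, if $y$ is at bounded distance from a pair site;
- at most $2^q\bar\mu b+o(1)$, if $y$ is unattached.

For the last bound, note that $\|Re_i-y\|^2<(1-\delta)R^2$ implies $\langle y,e_i\rangle^2>\delta\|y\|^2$. This holds for at most $1/\delta$ indices, each of which contributes $o(1)$. Now let $\delta\to0$.

Next consider the touched sites. A pair left without an attached prototype has cost tending to infinity, while the other changes are bounded below. We may exclude this case. A cloud left empty loses $L-o(1)$. Each additional prototype saves at most $\mu$ at an occupied cloud, and at most $f$ at a pair, up to a total error of $O(\zeta^2)+o(1)$.

Let $a_1$ prototypes be unattached, $a_2$ be additional at clouds, and $a_3$ be additional at pairs. Then $a_1+a_2+a_3$ clouds are empty, and the number of prototypes at clouds has fallen by $a_1+a_3$. Consequently,
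$$F(S')-F(S^0)\ge a_1\big(L-(2^q-1)b\mu\big)+a_2(L-\mu)+a_3(L-f)-O(\zeta^2)-o(1).$$
If some $a_i$ is positive, the right side is positive for small $\zeta$ and large $N$.

If all three vanish, every vacated site receives exactly one prototype. The untouched sites lose at least $-o(1)$ in total, and so does each touched site. Since $S'\notin\mathcal B$, some prototype lies more than $\zeta$ from its site. This raises the cost there by a positive amount independent of $N$. Both cases contradict $F(S')<F(S^0)$.

*The ratio.* We have $F(S)\ge N\big(\varphi(1+b)+(1-\theta)f-o(1)\big)$. A competing solution puts two prototypes on the points of each pair and the remaining $\theta N$ at the origin. It costs
$$(1+o(1))N\varphi(\theta2^qb)=(1+o(1))\,\tfrac12N\theta^{-1/q}\varphi(b).$$
Put $\omega=\varphi(1+b)/\varphi(b)$, which can take any value in $(0,1)$. Letting $f\to L$, the supremum in the theorem is at least
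$$2\theta^{1/q}\big(\omega+(1-\theta)(1-\omega)\big).$$
Condition (14) becomes
$$\frac{(2\omega)^q-\omega^q}{q}<\frac{1-\omega}{\omega}.\tag{15}$$

It holds for small $\omega$, which gives the bound $2(1-\theta)\theta^{1/q}$. For $q\ge10$ and $\theta=1/4$, this exceeds $7/6$.

For $q\le10$, take $\omega=7/12$ and $\theta=1$, which gives the ratio $7/6$. The left side of (15) equals $\int_{\ln\omega}^{\ln2\omega}e^{qs}\,ds$, so it is convex in $q$. It equals $\ln2$ at $q=0$ and is below $0.47$ at $q=10$. Both values are less than $(1-\omega)/\omega=5/7$, so (15) holds throughout this range. □

## 5. Conclusion

The behaviour of the weighting function near zero has a decisive effect on the swap-local minima of fuzzy clustering. For each prescribed accuracy, a tempered function makes all of them nearly optimal, with one swap size for all data sets and dimensions. No conventional fuzzifier brings the worst-case ratio below $7/6$. This gives a provable reason to use the general class of [18], and an answer to the question of how to choose from it when the aim is to avoid bad local minima.

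The result is structural: the swap size is very large, and the weighting function changes with the accuracy. We have not determined whether a single CMWF has ratios tending to 1 as $p\to\infty$. Nor do we know the best ratio that a weighting function can achieve with swaps of size one or two.
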